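\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hout}{h_{\mathrm{out}}}
\newcommand{\bC}{\overline{C}}
\newcommand{\br}{\bar{r}}

\title{Corruption Robust Active Learning: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Chen, Du and Jamieson (2021) on streaming active learning with an unknown amount of adversarial label corruption. Their learner never discards a hypothesis, and their proof tracks a gap estimate for every hypothesis through every epoch. We show that ordinary elimination suffices if the discarded hypotheses are recalled near the end of the stream. The analysis uses Bernstein's inequality and one lemma about a single epoch. It gives the same accuracy, with the same constants, from the same number of unlabeled samples. The label bound is smaller than the original one by logarithmic factors in two of its three terms.
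\end{abstract}

\section{Introduction}

A streaming active learner sees $n$ unlabeled examples, one at a time, and pays for each label it requests. Its goal is a classifier whose risk is close to the best risk $R^*$ in a class $\calH$. The standard way to save labels is to eliminate hypotheses that look bad and to query only where the survivors disagree. Corrupted labels threaten this approach, because a burst of them can eliminate the best hypothesis.

\citet{chen2021} showed that labels can still be saved. Their main theorem (Theorem~5.1) says that, from $n\gtrsim\varepsilon^{-2}$ unlabeled samples, one can reach excess risk $\varepsilon+24\bC/n$ with about $(R^*)^2n+1+\bC$ labels. Here $\bC$ is a weighted total of the corruptions, and we have suppressed logarithms and the disagreement coefficient. Their algorithm, CALruption, applies Catoni's estimator to all pairs of hypotheses and fits a distribution to the results by a min--max program. It then updates penalized gap estimates and sorts $\calH$ into nested layers. The analysis is a coupled induction on upper and lower bounds for the gap estimates.

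\paragraph{Our contributions:}
We prove this theorem with a different learner, which we call ReCAL.
\begin{itemize}
\item The proof needs no robust estimator, fitted distribution, layers or recursion on gaps. The elimination phase looks at only $\order(\sqrt n)$ points, up to logarithms, and it starts late enough that misleading it costs the adversary just as much. A failed elimination phase is therefore paid for, and one repair at the end is enough (Section~\ref{sec:main}).
\item We obtain every guarantee in the original statement. The label bound also sheds the logarithmic factors that multiplied $(R^*)^2n$ and $\bC$ (Theorem~\ref{thm:main}).
\item There is a second reason to change the learner. The original label count drops a factor of $\log n$, and the original gap lemma implies that CALruption exceeds the stated label bound on a simple instance (Appendix~\ref{app:log}). ReCAL meets the bound as stated. Our proof does not use the appendix.
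\end{itemize}

\paragraph{Related work:}
The closest work is \citet{chen2021}, and we know of no other proof of their theorem. We keep their model, epoch schedule and corruption measure. We also borrow an idea from their treatment of benign corruptions: a corruption moves the risk difference of two hypotheses in proportion to their distance, so the elimination threshold should scale with that distance. None of their results is assumed in our proof.

Disagreement-based elimination is due to \citet{cohn1994}, and in the agnostic case to \citet{balcan2009} and \citet{dasgupta2007}; see \citet{hanneke2014}. Our estimates are importance-weighted averages, as in \citet{beygelzimer2009}. \citet{ailon2012} estimate risk differences to a precision proportional to the distance from a pivot, and \citet{price2023} use pairwise tests on disagreement sets to reach risk $\order(R^*)$. A coarse phase followed by a fine one appears in \citet{hanneke2007}. Our last step minimizes an estimate plus its error bar, as in structural risk minimization \citep{vapnik1998}.

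In corrupted bandits, \citet{gupta2019} introduced the gap-based sampling on which CALruption is modeled, and \citet{liu2021} allow eliminated arms to be reactivated. What we add to these ingredients is the schedule (start late, thin the stream, recall only at the end) and its analysis.

\section{Preliminaries}

\paragraph{General protocol:}
Let $\calX$ be countable and let $\calH$ be a finite class of maps $\calX\to\{0,1\}$. The learner is given $\calH$, $n\ge3$ and $\delta\in(0,1)$. The pairs $(x_t,y_t)$, $t\le n$, are independent, with $x_t\sim\nu$ and $\mathbb P(y_t=1\mid x_t=x)=\eta_t^x$. On seeing $x_t$, the learner decides at once whether to request $y_t$.

\paragraph{Oblivious adversary model:}
The clean label probabilities are $\eta_*^x$. The adversary fixes all the $\eta_t$ in advance, at cost $c_t=\sup_x|\eta_t^x-\eta_*^x|$. We write $R_t(h)$ and $R_*(h)$ for the error probability of $h$ under $\eta_t$ and $\eta_*$.

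\paragraph{Other notations:}
Let $h^*$ minimize $R_*$ over $\calH$. Put $R^*=R_*(h^*)$, $\Delta_h=R_*(h)-R^*$ and $\rho(h,g)=\nu\{x:h(x)\ne g(x)\}$. The triangle inequality gives
\begin{equation}\label{eq:triangle}
\Delta_h\le\rho(h,h^*)\le 2R^*+\Delta_h .
\end{equation}

\paragraph{Epochs:}
Let $\lambda=\log(\frac32\lfloor\log n\rfloor|\calH|^2/\delta)$ and let $\beta\ge10240\lambda$ be an integer.\footnote{The parameter $\beta_1$ of \citet{chen2021} is $10240\lambda$ in their theorem and four times that in their pseudo-code, and they ignore rounding. Both values are covered. Our proof uses only $n\ge48\beta\varepsilon^{-2}$, which leaves room to round up.}
Time is cut into consecutive epochs $\calI_1,\calI_2,\dots$ of lengths $N_l=\beta4^l$. Let $C_l$ be the sum of $c_t$ over the times $t\le n$ in $\calI_l$. The corruption measure of \citet{chen2021} is
\[
\bC=\sum_{l=1}^{\lfloor\log_4(n/\beta)\rfloor}\bC_l,
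\qquad\text{where}\qquad
\bC_l=\begin{cases}R^*C_l&\text{if }C_l\le N_l/32,\\ C_l&\text{otherwise.}\end{cases}
\]
Every epoch completed by time $n$ appears in this sum, and $\bC\le n$.

\paragraph{Disagreement coefficient:}
Let $\Dis(V)$ be the set of points on which two members of $V$ differ, and let $B(r)=\{h\in\calH:\rho(h,h^*)\le r\}$. The disagreement coefficient is $\theta^*(s)=\sup_{r\ge s}\nu(\Dis(B(r)))/r$. Throughout,
\[
\br=R^*+3\sqrt{\beta/n}+64\,\bC/n\qquad\text{and}\qquad\theta=\theta^*(\br),
\]
so that for every $r\ge0$,
\begin{equation}\label{eq:theta}
\nu(\Dis(B(r)))\le\theta\max\{r,\br\}.
\end{equation}

\section{Pairwise Comparisons in the Corrupted Setting}

At each time $t$ the learner draws an independent $U_t$, uniform on $[0,1]$. To \emph{compare $h$ with $g$ at rate $p\in(0,1]$} in epoch $l$ is to compute
\[
D_l(h,g)=\frac1{pN_l}\sum_{t\in\calI_l}\one\{U_t\le p\}\big(\one\{h(x_t)\ne y_t\}-\one\{g(x_t)\ne y_t\}\big).
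\]
This needs $y_t$ only if $U_t\le p$ and $h(x_t)\ne g(x_t)$. All comparisons share the same $U_t$, and a label is requested exactly when some comparison needs it.

The mean of $D_l(h,g)$ is $G_l(h,g)=\frac1{N_l}\sum_{t\in\calI_l}(R_t(h)-R_t(g))$. Since $R_t(h)-R_t(g)=\E_{x\sim\nu}[(h(x)-g(x))(1-2\eta_t^x)]$, and likewise for $R_*$, we have
\begin{equation}\label{eq:bias}
\big|G_l(h,g)-(R_*(h)-R_*(g))\big|\le 2\rho(h,g)\,C_l/N_l .
\end{equation}

\begin{lemma}[One comparison]\label{lem:conc}
Let $h,g,p$ be chosen before a complete epoch $l$, and put $w=4^{-l}/p$. With probability at least $1-2e^{-\lambda}$,
\[
|D_l(h,g)-G_l(h,g)|\le\tfrac1{64}\max\big\{\sqrt{\rho(h,g)\,w},\;w\big\}.
\]
The same bound, with $w=4^{-l}$, holds for the difference between $\rho(h,g)$ and the fraction of times $t\in\calI_l$ with $h(x_t)\ne g(x_t)$.
\end{lemma}

\begin{proof}
By Bernstein's inequality \citep[Chapter~2]{boucheron2013}, a sum of independent variables in $[-1,1]$ with total second moment $v$ is within $\sqrt{2v\lambda}+2\lambda$ of its mean with probability at least $1-2e^{-\lambda}$. Condition on the earlier epochs. Here $v=pN_l\rho(h,g)$ and $pN_l=\beta/w$, with $p=1$ for the second claim. After division by $pN_l$, the error is at most $\sqrt{2\rho(h,g)w\lambda/\beta}+2w\lambda/\beta$. Finally, $\sqrt{2/10240}+2/10240<1/64$.
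\end{proof}

\section{Main algorithm - ReCAL}\label{sec:main}

\subsection{Algorithm}

Let $L$ be the number of epochs completed by time $n$, and set
\[
k=\lfloor L/2\rfloor,\qquad \sigma=2^{-L},\qquad r_l=4^{-l}/\sigma .
\]
The radii $r_l$ shrink by a factor of $4$ per epoch, from $r_k\ge1$ to $r_L=\sigma$.

\begin{algorithm}[ht]
\caption{ReCAL}\label{alg:main}
\begin{algorithmic}[1]
\STATE If $L<2$, return any hypothesis.
\STATE Request no labels in epochs $1,\dots,k$. Let $\hat\rho(h,g)$ be the fraction of times $t\in\calI_k$ with $h(x_t)\ne g(x_t)$. Set $d_l(h,g)=\max\{\hat\rho(h,g),r_l\}$ and $V_{k+1}=\calH$.
\STATE If $\hat\rho(h,g)\le\sigma$ for all $h,g\in\calH$, return any hypothesis.
\FOR{$l=k+1,\dots,L-1$}
\STATE Set $W_l=V_l$ if $l<L-2$. Otherwise set $W_l=\calH$ (\emph{recall}).
\STATE In epoch $l$, compare each $h\in W_l$ with each $g\in V_l$ at rate $4^{-l}/d_l(h,g)$.
\STATE Set $V_{l+1}=\{h\in W_l:\ D_l(h,g)\le d_l(h,g)/6\text{ for all }g\in V_l\}$.
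\ENDFOR
\STATE Pick $\hat g\in V_L$, or any $\hat g\in\calH$ if $V_L$ is empty. For $h\in\calH$ set
\[
(p_h,\tau_h)=\begin{cases}(d_L(h,\hat g),\ \sigma)&\text{if }h\in V_L,\\ (\sigma^2,\ 1/64)&\text{otherwise.}\end{cases}
\]
\STATE In epoch $L$, compare each $h\in\calH$ with $\hat g$ at rate $p_h$.
\STATE \textbf{Output:} $\hout\in\argmin_{h\in\calH}\big(D_L(h,\hat g)+\tau_h\big)$.
\end{algorithmic}
\end{algorithm}

The loop of Algorithm~\ref{alg:main} only tries to locate $h^*$ within distance $\order(R^*+\sigma)$. All its rates are at most $4^{-l}/r_l=\sigma$. If $h^*$ has been eliminated, the first recall brings it back, and in the second it removes every distant hypothesis. The last epoch compares the survivors precisely and the others crudely, with $\tau_h$ as the error bar. Line~3 is needed only because $\theta$ may be smaller than $1$.

\begin{theorem}[ReCAL]\label{thm:main}
Let $n\ge72\beta\varepsilon^{-2}$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
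\[
R_*(\hout)-R^*\le\varepsilon+24\,\frac{\bC}{n},
\]
and the number of labels requested is
\[
\order\left(\theta^*\Big(R^*+3\sqrt{\tfrac{\beta}{n}}+\tfrac{64\bC}{n}\Big)\Big((R^*)^2n+\beta\log n+\bC\Big)\right),
\]
where the implied constant is absolute.
\end{theorem}

\paragraph{Comparison with the original theorem:}
Theorem~5.1 of \citet{chen2021} has the same hypothesis and the same accuracy. It takes $\beta=\Theta(\lambda)$, and its label bound is
\begin{equation}\label{eq:original}
\order\Big(\theta\,\log\big(\log(n)|\calH|^2/\delta\big)\big((R^*)^2n+\log(n)(1+\bC)\big)\Big).
\end{equation}
The first logarithm is $\Theta(\lambda)$, so Theorem~\ref{thm:main} implies \eqref{eq:original} term by term. Neither learner is told $\nu$, $R^*$, $\theta$ or the corruptions. Both are told $n$, which CALruption uses only in its confidence parameter and ReCAL also uses in its schedule.

\subsection{Proof of Theorem~\ref{thm:main}}

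If $L<2$, then $n<20\beta$, so $\varepsilon>1$ and there is nothing to prove. Assume $L\ge2$. Since $N_L\le n<N_1+\dots+N_{L+1}<\frac{16}3N_L$, we have
\begin{equation}\label{eq:scales}
N_L>3n/16\qquad\text{and}\qquad\sigma=\sqrt{\beta/N_L}\le\min\{\varepsilon/3,\ \br\}.
\end{equation}

\textbf{High probability event.}
Let $Q$ be the number of labels requested. Let $M_l$ be the expected number requested in epoch $l$ given the earlier epochs, and let $M=\sum_lM_l$. Given the earlier epochs, the requests in epoch $l$ are independent. A Bernoulli variable $Z$ with mean $q$ has $\E e^{Z}\le e^{2q}$, so $\E e^{Q-2M}\le1$. By Markov's inequality, $Q\le2M+\lambda$ except with probability $e^{-\lambda}$.

We work on the event that this holds and that every estimate computed by the algorithm obeys Lemma~\ref{lem:conc}. There are at most $|\calH|^2$ estimates in each of the epochs $k,\dots,L$. The event therefore fails with probability at most $(L+4)|\calH|^2e^{-\lambda}$. This is at most $\delta$, because $n\ge\beta4^L\ge e^{L+4}$.

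Since $4^{-k}\le2\sigma$, every pair satisfies $|\hat\rho-\rho|\le\frac1{32}\max\{\rho,\sigma\}$. Hence, for every pair and every $l\le L$,
\begin{equation}\label{eq:dist}
\rho\le2d_l\qquad\text{and}\qquad d_l\le2\max\{\rho,r_l\}.
\end{equation}
If the algorithm stops in line~3, it uses no labels, and every $h$ has $\Delta_h\le\rho(h,h^*)\le2d_L(h,h^*)=2\sigma\le\varepsilon$. Assume from now on that it does not stop there.

Call epoch $l$ \emph{bad} if $k<l\le L$ and $C_l>N_l/32$. A bad epoch has $\bC\ge\bC_l>N_l/32$. For $0\le l\le k$ put $V_l=W_l=\calH$.

\begin{lemma}[One epoch]\label{lem:epoch}
Suppose $0\le l<L$ and $l$ is not bad.
\begin{enumerate}
\item[(a)] If $h^*\in W_l$, then $h^*\in V_{l+1}$.
\item[(b)] If $h^*\in V_l$, then $V_{l+1}\subseteq B(\max\{6R^*,r_l\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $l\le k$ we have $V_{l+1}=\calH$ and $r_l\ge1$, so both claims hold. For $l>k$, apply Lemma~\ref{lem:conc} with $w=d_l(h,g)$, together with \eqref{eq:bias} and \eqref{eq:dist}. Each compared pair satisfies
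\[
\big|D_l(h,g)-(R_*(h)-R_*(g))\big|\le\Big(\frac{\sqrt2}{64}+\frac18\Big)d_l(h,g)\le\frac{d_l(h,g)}6 .
\]
Taking $h=h^*$ gives (a). Taking $g=h^*$ shows that each $h\in V_{l+1}$ has $\Delta_h\le d_l(h,h^*)/3$. By \eqref{eq:triangle} and \eqref{eq:dist}, $\rho(h,h^*)\le2R^*+\frac23\max\{\rho(h,h^*),r_l\}$, which gives (b).
\end{proof}

\textbf{Correctness.}
We first check that $|D_L(h,\hat g)-G_L(h,\hat g)|\le\tau_h$ for all $h$, using Lemma~\ref{lem:conc}. For $h\notin V_L$ we have $w=1$. For $h\in V_L$ we have $w=\sigma^2/d_L(h,\hat g)\le\sigma$ and $\rho(h,\hat g)w\le2\sigma^2$. The claim follows in both cases. The choice of $\hout$ now gives
\[
G_L(\hout,h^*)=G_L(\hout,\hat g)-G_L(h^*,\hat g)\le2\tau_{h^*}\le2\sigma+\frac{4\bC_{L-1}}{N_L}.
\]
The last step is clear if $h^*\in V_L$. Otherwise, since $W_{L-1}=\calH$, Lemma~\ref{lem:epoch}(a) shows that epoch $L-1$ is bad, and then $4\bC_{L-1}/N_L>1/32=2\tau_{h^*}$.

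Write $\Delta=\Delta_{\hout}$. By \eqref{eq:bias},
\[
\Delta-G_L(\hout,h^*)\le\frac{2C_L}{N_L}\rho(\hout,h^*)\le\frac{\Delta}{16}+\frac{4\bC_L}{N_L}.
\]
Here we used $\rho\le1$ if epoch $L$ is bad, and $\rho\le\Delta+2R^*$ if it is not. Adding the two displays gives $\frac{15}{16}\Delta\le2\sigma+4\bC/N_L$. By \eqref{eq:scales},
\[
\Delta\le\frac{32}{15}\sigma+\frac{1024}{45}\cdot\frac{\bC}n\le\varepsilon+24\frac{\bC}n .
\]

\textbf{Sample complexity.}
We bound $M$, starting with the last epoch.

\emph{The last epoch.} We claim that $V_L\subseteq B(43\br)$. If neither $L-2$ nor $L-1$ is bad, Lemma~\ref{lem:epoch}(a) gives $h^*\in V_{L-1}$, and (b) then gives $V_L\subseteq B(\max\{6R^*,4\sigma\})\subseteq B(6\br)$. Otherwise $\bC>N_L/512$, so $\br>3/128$ by \eqref{eq:scales}, and $B(43\br)=\calH$.

By the claim and \eqref{eq:dist}, the comparisons with $h\in V_L$ have rates $\order(\br)$ and need labels only in $\Dis(B(43\br))$. The other comparisons have rate $\sigma^2$. By \eqref{eq:theta},
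\[
M_L\le\order(\theta\br^2n)+\sigma^2N_L=\order(\theta\br^2n+\beta).
\]

\emph{The loop, if some epoch is bad.} In this case $\bC>N_{k+1}/32\ge\sigma N_L/16$. The loop sees fewer than $N_L$ points and its rates are at most $\sigma$. By \eqref{eq:theta} and $\br=\order(1)$,
\[
\sum_{l<L}M_l\le\sigma N_L\,\nu(\Dis(B(1)))=\order(\theta\bC).
\]

\emph{The loop, if no epoch is bad.} By Lemma~\ref{lem:epoch}, $h^*$ is never eliminated, and $V_l\subseteq B(a_l)$ with $a_l=6\br+4r_l$. An epoch without recall therefore has $M_l\le\sigma N_l\theta a_l$.

In a recall epoch, suppose that $U_t=u$ and $y_t$ is requested. Then $u\le\sigma$, and $h(x_t)\ne g(x_t)$ for some $h\in\calH$ and $g\in V_l$ with $d_l(h,g)\le4^{-l}/u$. By \eqref{eq:dist}, both $h$ and $g$ lie in $B(a_l+2\cdot4^{-l}/u)$. Applying \eqref{eq:theta} for $u\ge4^{-l}$,
\[
M_l\le N_l\Big(4^{-l}+\int_{4^{-l}}^{\sigma}\theta\Big(a_l+\frac{2\cdot4^{-l}}u\Big)du\Big)\le\sigma N_l\theta a_l+\beta+2\theta\beta\log n .
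\]
Now $\sigma N_la_l\le6\br^2N_l+4\beta$, there are at most two recall epochs, and $L\le\log n$. Hence
\[
\sum_{l<L}M_l=\order(\theta\br^2n+\theta\beta\log n+\beta).
\]

\emph{The total.} In all cases $Q\le2M+\lambda=\order\big(\theta(\br^2n+\beta\log n+\bC)+\beta\big)$. It remains to absorb the last $\beta$. Since the algorithm passed line~3, some pair has $\hat\rho>\sigma$, and so $\rho\ge\sigma/2$. One member of that pair is at distance $a\ge\sigma/4$ from $h^*$. By \eqref{eq:theta}, $a\le\theta\max\{a,\br\}$, so $\theta\ge\sigma/(4\br)$ and $\beta=\sigma^2N_L\le4\theta\br^2n$. Finally, $\bC\le n$ gives $\br^2n=\order((R^*)^2n+\beta+\bC)$. Therefore
\[
Q=\order\big(\theta((R^*)^2n+\beta\log n+\bC)\big),
\]
which completes the proof. \qed

\section{Conclusion and future works}

Hard elimination with two recalls attains the guarantee stated by \citet{chen2021}. Its accuracy depends only on the corruptions in the last two complete epochs, so no error has to be carried through the run. Like CALruption, ReCAL enumerates pairs of hypotheses and needs about $\varepsilon^{-2}$ unlabeled samples even when $R^*$ is small. We have not addressed either limitation.

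\appendix

\section{Why not keep CALruption?}\label{app:log}

This appendix is not part of the proof of Theorem~\ref{thm:main}. In Appendix~D.6 of \citet{chen2021}, the label count for epoch $l$ is a sum over $l$ layers, which is bounded as if it were geometric. Each summand contains the constant $9$, however, so a factor of $l$ is lost. We show that this loss reflects the behavior of the algorithm.

After epoch $l$, CALruption holds gap estimates $\hat\Delta_h^l$ and the empirical distances $\hat\rho_l$ from that epoch. In epoch $l+1$ it queries $x$ with probability
\[
q_{l+1}^x=\max_{h,g:\,h(x)\ne g(x)}\hat\rho_l(h,g)\,4^{j(h,g)-l-1},
\]
where $j(h,g)$ is the largest $j\le l$ with $\max\{\hat\Delta_h^l,\hat\Delta_g^l\}\le2^{-j}$. In the absence of corruptions, their Lemma~5.1 states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:theirs}
\hat\Delta_h^l\le2(\Delta_h+2^{-l})\qquad\text{for all $h$ and $l$.}
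\end{equation}

\begin{proposition}
Fix $\delta=1/10$ and grant the statement above. For all large $n$ there is an uncorrupted instance on which \eqref{eq:original} is $\order(\beta\log n)$, while CALruption requests $\Omega(\beta\log^2n)$ labels with probability at least $7/10$.
\end{proposition}

\begin{proof}
Let $m=\lceil\log n\rceil$ and $\calX=\{0,\dots,m\}$, with $\nu(i)=2^{-i}$ for $i\ge1$ and $\nu(0)=2^{-m}$. All labels are $0$. The class consists of $h^*\equiv0$ and $h_i=\one\{x=i\}$ for $1\le i\le m$. Then $R^*=\bC=0$ and $\theta\le2$, so \eqref{eq:original} is $\order(\beta\log n)$. Also $\beta=\order(\log\log n)$, so $L=\Theta(\log n)$.

Let $2\le i\le l<L$. By \eqref{eq:theirs}, $j(h_i,h^*)\ge i-2$. By Lemma~\ref{lem:conc}, with probability at least $1-\delta$ we have $\hat\rho_l(h_i,h^*)\ge2^{-i-1}$ for all such $i$ and $l$. The point $i$ then contributes $N_{l+1}\nu(i)q_{l+1}^i\ge\beta/32$ to the conditional expected number of queries in epoch $l+1$. With $Q$ and $M$ defined as in Section~\ref{sec:main}, this gives $M\ge\frac{\beta}{32}\binom{L-1}{2}$.

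A Bernoulli variable $Z$ with mean $q$ has $\E e^{-Z}\le e^{-q/2}$, so $\E e^{M/2-Q}\le1$. Thus $Q\ge M/2-\lambda$ except with probability $e^{-\lambda}\le\delta$. A union bound over the three events finishes the proof.
\end{proof}

\end{document}
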